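# EXPONENTIAL INSTABILITY OF NORMAL SOLUTIONS IN TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonnegative image on a grid of side $N$ in dimension $r\ge2$ is to be recovered from its line sums in a fixed set of lattice directions that span the space. For every such set of at least three directions and all large $N$, we construct two images of unit mass with disjoint supports. Each is the only nonnegative image with its line sums, yet their line sums differ by at most $2^{-cN^{r-1}}$, where $c>0$ depends only on the directions. Hence Mangasarian's normal solution, and every other rule that solves consistent problems exactly, has a Lipschitz constant exponential in the number of measurements. The normal solution attains this bound up to the constant in the exponent. With two directions its Lipschitz constant is only linear in the number of measurements. The construction also gives a 0–1 image whose exact regularization threshold is $2^{-\Theta(N^{r-1})}$. On this image the associated successive overrelaxation (SOR) method, started from the zero image with a fixed relaxation factor, takes exponentially many sweeps to settle, whatever the regularization parameter.

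AMS (MOS) Subject Classifications: 90C05, 90C31, 65F22, 94A08

Key Words: Normal solution, linear inequalities, discrete tomography, stability, exact regularization

## 1. Introduction

The *normal solution* $\bar x(d)$ of the possibly inconsistent system

$$Bx=d,\qquad x\ge0 \tag{1.1}$$

is the point with least $\|x\|_2^2+\|Bx-d\|_2^2$ among the nonnegative minimizers of $\|Bx-d\|_1$. Mangasarian [14] showed that it solves a regularized problem exactly for all small values of a parameter $\varepsilon$, and gave an SOR method for it that needs no hypothesis on the data. He proposed stability as a merit of normal solutions and tomography as an application. We determine how stable the normal solution is when $B$ records the line sums of an image on $\{1,\dots,N\}^r$ in fixed lattice directions spanning $R^r$. There are then $\Theta(N^{r-1})$ measurements. For three or more directions we obtain:

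(i) The normal solution has Lipschitz constant $2^{\Theta(N^{r-1})}$. No rule that is exact on consistent data improves the order of the exponent.

(ii) For some 0–1 image, the largest $\varepsilon$ giving the exact solution is $2^{-\Theta(N^{r-1})}$.

(iii) For this image, the SOR method started from the zero image with a fixed relaxation factor takes $2^{\Omega(N^{r-1})}$ sweeps to settle within $1/4$ in every pixel, for every $\varepsilon$.

These are worst-case results for a fixed set of directions. The images are sparse, and we make no claim about typical images or about direction sets that grow with $N$.

The closest earlier result is the instability theorem of Alpers, Gritzmann and Thorens [2], and Alpers and Gritzmann [1]. For $k\ge3$ directions it gives arbitrarily large disjoint lattice sets, each uniquely determined, whose line sums differ by $2(k-1)$ in total. Since those images are 0–1 valued, the resulting amplification of error is at most the number of pixels. Reductions such as those of Irving and Jerrum [12], Gardner, Gritzmann and Prangenberg [8], and De Loera and Onn [4] encode general problems in line sums, and [4] represents every rational polytope by tables with three layers. A polynomial reduction by itself turns an ill-conditioned system into a bound $2^{N^a}$ for some $a>0$. We know of no earlier lower bound for these problems with exponent proportional to the number of measurements. Exact regularization thresholds are characterized in [9] and estimated for random objectives in [7]. Linear convergence of SOR on each fixed problem follows from [13], and (iii) limits its constants.

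In Section 2 we prove the upper bounds by a standard proximity argument [3,10]. In Section 3 we build a table, in the spirit of [4,12], that carries a geometrically decaying function with zero line sums. Section 4 contains the main step, which places this table in the lattice with a bounded number of lines per stage. Zero line sums exclude unwanted pixels nearby, and a quadratic function excludes distant ones. This function is an additive certificate of the kind used by Fishburn, Lagarias, Reeds and Shepp [6]. Section 5 derives the lower bounds.

We use the following notation. $D$ is a set of $k\ge2$ pairwise nonparallel vectors of $Z^r$ that span $R^r$, and $G=\{1,\dots,N\}^r$. The matrix $B$ has a column for each point of $G$ and a row for each line that meets $G$ and is parallel to a member of $D$. Its entries are the incidences. Thus each column has $k$ ones, and the number $m$ of rows is $\Theta(N^{r-1})$. Implied constants depend only on $D$. An *image* is a finitely supported real function on $Z^r$, and a *ghost* is an image whose line sums in the given directions vanish. We write $xy$ for the scalar product, $e$ for a vector of ones, and $x_+,x_-\ge0$ for the positive and negative parts of $x$.

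## 2. Upper bounds for normal solutions

We consider here arbitrary data $d\in R^m$. After its slack variables are eliminated, the regularized problem (3.7) of [14] for the system (1.1) becomes

$$\min_{x\ge0}\ \|Bx-d\|_1+\frac\varepsilon2\left(\|x\|_2^2+\|Bx-d\|_2^2\right). \tag{2.1}$$

Denote its solution by $x_\varepsilon(d)$, and let $\Delta$ be the largest absolute value of a subdeterminant of $B$.

**2.1 Theorem** For all $d,d'\in R^m$:

(a) $\|\bar x(d)-\bar x(d')\|_1\le m\Delta\|d-d'\|_1$.

(b) $x_\varepsilon(d)=\bar x(d)$ whenever $\varepsilon>0$ and $2\varepsilon\Delta\|d\|_1\le1$.

(c) $\Delta\le k^{m/2}$, and $\Delta=1$ if $k=2$.

**Proof** Put $C=[B\ \ {-I}\ \ I]$ and $\ell=(0,e,e)$. Let $\bar z(d)$ be the minimizer of $\ell z$ on $\{z\ge0\mid Cz=d\}$ with least 2-norm. Its first block is $\bar x(d)$. Likewise $x_\varepsilon(d)$ is the first block of the minimizer of $\ell z+\frac\varepsilon2\|z\|_2^2$ on that set. If an integer null vector $\zeta$ of $C$ is a feasible direction at $\bar z(d)$, then

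$$\ell\zeta\ge1,\qquad\text{or}\qquad \ell\zeta=0\ \text{ and }\ \bar z(d)\zeta\ge0. \tag{2.2}$$

We use conformal decomposition [15] together with Cramer's rule. Each nonzero null vector of $C$, or of $[C\ \ {-I}]$, is a positive combination of integer null vectors whose nonzero entries agree with it in sign. Each of these has at most $m+1$ nonzero entries, all bounded by $\Delta$ in absolute value.

(a) Let $z=\bar z(d')-\bar z(d)$ and decompose $(z,d'-d)=\sum_j\lambda_j(\zeta^j,\theta^j)$. Suppose that some $\theta^j=0$. Then $\zeta^j$ is feasible at $\bar z(d)$ and $-\zeta^j$ is feasible at $\bar z(d')$. By (2.2), $z\zeta^j\le0$, which contradicts the agreement of signs. Hence every $\|\theta^j\|_1\ge1$, and

$$\|z\|_1\le m\Delta\sum_j\lambda_j\le m\Delta\|d'-d\|_1 .$$

(b) Comparison with $x=0$ gives $\ell\bar z(d)\le\|d\|_1$. Thus $k\|\bar x(d)\|_1=\|B\bar x(d)\|_1\le2\|d\|_1$ and $\|\bar z(d)\|_1\le2\|d\|_1$. For feasible $z$, each term $\zeta$ in the decomposition of $z-\bar z(d)$ satisfies $(\ell+\varepsilon\bar z(d))\zeta\ge0$ by (2.2). Summing gives the optimality condition for the regularized problem.

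(c) The first claim is Hadamard's inequality. For $k=2$, $B$ is the incidence matrix of a bipartite graph. □

## 3. A table with a geometrically decaying ghost

We work in this section with a table whose coordinates are symbols. Fix integers $T\ge2$ and $s\ge1$. The *nodes* are the pairs $(t,i)$ with $1\le t\le T$ and $1\le i\le4$. The *equations* are the following sets of nodes:

$$
\begin{aligned}
&P_t=\{(t,1),(t,2)\},\quad R_t=\{(t,2),(t,3)\},\quad P'_t=\{(t,3),(t,4)\} &&(1\le t\le T),\\
&E_t=\{(t-1,1),(t,1),(t,3)\},\quad E'_t=\{(t-1,4),(t,2),(t,4)\} &&(2\le t\le T),\\
&E_1=\{(1,1),(1,2),(1,3),(1,4)\},\quad E_{T+1}=\{(T,1),(T,4)\}.
\end{aligned}
$$

Consider the linear system

$$\sum_{\alpha\in F}\lambda(\alpha)=0\quad\text{for every equation }F. \tag{3.1}$$

The equations $P_t,R_t,P'_t$ say that $\lambda(t,i)=(-1)^{i-1}y_t$ for some $y_t$. Then $E_t$ and $E'_t$ both say that $y_{t-1}+2y_t=0$, while $E_1$ and $E_{T+1}$ hold automatically. So the solutions of (3.1) are the multiples of

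$$\lambda^*(t,i)=(-1)^{i-1}(-\tfrac12)^{t-1}.$$

Next divide the *labels* $1,\dots,T+2s$ into classes $Z_1,\dots,Z_s$ by their residues modulo $s$. Let $\mathbf 1_j$ be the indicator of the label $j$. On $Z_1\times\dots\times Z_s$ define the *patterns*

$$Q_t=\bigotimes_{j=t}^{t+s-1}(\mathbf 1_j-\mathbf 1_{j+s})\quad(1\le t\le T+1),\qquad Q'_t=-Q_t-Q_{t+1}\quad(1\le t\le T),$$

where the factor with index $j$ acts on the class of $j$.

The patterns $Q_t$ and $Q_{t+1}$ differ in just one factor, which is $\mathbf 1_t-\mathbf 1_{t+s}$ for the first and $\mathbf 1_{t+s}-\mathbf 1_{t+2s}$ for the second. The corresponding factor of $Q'_t$ is $\mathbf 1_{t+2s}-\mathbf 1_t$. Hence every pattern is supported on a product of two-element sets and alternates between $1$ and $-1$ there. Up to a scalar, the only linear relation among $Q_t,Q_{t+1},Q'_t$ is that their sum vanishes.

Give each equation $F$ a pattern $Q_F$ as follows: $Q_t$ for $E_t$ and $E'_t$, $Q_{t+1}$ for $R_t$, and $Q'_t$ for $P_t$ and $P'_t$. Each node $(t,i)$ lies in exactly three equations, whose patterns are $Q_t$, $Q_{t+1}$ and $Q'_t$.

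The *table* is the set of all points $\xi=(\alpha,F,\kappa)$, where $\alpha$ is a node, $F$ is an equation and $\kappa\in Z_1\times\dots\times Z_s$. It has $s+2$ axes. A *line* of the table is obtained by varying one coordinate. Define

$$f(\alpha,F,\kappa)=\begin{cases}\lambda^*(\alpha)Q_F(\kappa)&\text{if }\alpha\in F,\\0&\text{otherwise,}\end{cases}\qquad W=\operatorname{supp}f .$$

The nonzero values of $f$ are $\pm2^{1-t}$, $1\le t\le T$, and all of them occur.

**3.1 Lemma**

(a) A function supported on $W$ has zero sum on every line of the table if and only if it is a multiple of $f$.

(b) If every line of the table through $\xi$ meets $W$, then $\xi\in W$.

**Proof** (a) Let $\eta$ be supported on $W$. Its sums along the $s$ label axes vanish exactly when $\eta(\alpha,F,\cdot)=b(\alpha,F)Q_F$ for scalars $b(\alpha,F)$, $\alpha\in F$. Its sums along the equation axis then vanish exactly when $\sum_{F\ni\alpha}b(\alpha,F)Q_F=0$ for each $\alpha$. This means that $b(\alpha,F)=\lambda(\alpha)$ is independent of $F$. Finally, its sums along the node axis vanish exactly when $\lambda$ solves (3.1).

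(b) Let $\xi=(\alpha,F,\kappa)$. A line along a label axis shows that $\alpha\in F$. The line along the node axis shows that $Q_F(\kappa)\ne0$. □

## 4. Rigid sets that almost contain a ghost

We now place the table in $Z^r$. Call a finite set $S\subset Z^r$ *rigid* for a set of directions if each nonnegative image supported on $S$ is the only nonnegative image on $Z^r$ with its line sums. We begin with the *basic directions*, which are $(1,0),(0,1),(1,-1)$ for $r=2$ and the coordinate directions for $r\ge3$.

**4.1 Lemma** Let $n\ge2$, $T=n^{r-1}$ and $s=\max\{1,r-2\}$. There are an injection $\pi:W\to Z^r$ with $\|\pi(\xi)\|_\infty=O(n)$ and a pairing of the axes of the table with the basic directions such that:

(a) Two points of $W$ share a line along an axis if and only if their images under $\pi$ share a line in the paired direction.

(b) If $x\ge0$ is supported on $\pi(W)$ and $y\ge0$ has the same line sums in the basic directions, then $y$ is supported on $\pi(W)$.

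**Proof** Assign the *time* $t$ to the node $(t,i)$, to each equation with subscript $t$, and to the label $t$. At most five symbols on any axis have the same time. If a point of $W$ has a node of time $t$, then its equation has time $t$ or $t+1$ and its labels lie in $[t,t+2s]$.

In proving (b) we use two observations. First, every line in a basic direction through a point of $\operatorname{supp}y$ meets $\pi(W)$. Second, $\phi x=\phi y$ whenever $\phi$ is a sum of functions each of which is constant along the lines of one basic direction.

*Case $r=2$.* Number the nodes by distinct integers $\mu(\alpha)$ and the equations by distinct integers $\nu(F)$, using the interval $[5t,5t+4]$ for time $t$. Then $|\mu(\alpha)-\nu(F)|\le9$ whenever $\alpha\in F$. With $\bar\jmath\in\{0,1,2\}$ the residue of $j$ modulo 3, put

$$\pi(\alpha,F,j)=(3\mu(\alpha)+\bar\jmath,\ 54\nu(F)-\bar\jmath). \tag{4.1}$$

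The labels that occur with a given node, or with a given equation, are distinct modulo 3. So on $W$ the first coordinate of (4.1) determines $(\alpha,j)$ and the second determines $(F,j)$. Their sum is $3(\mu+18\nu)$, and

$$\mu+18\nu=(\mu-\nu)+19\nu\quad\text{determines }(\mu,\nu)\text{ when }|\mu-\nu|\le9. \tag{4.2}$$

This proves injectivity and (a).

For (b), a point of $\operatorname{supp}y$ has the form $(3\mu+j,\,54\nu-j')$ with $\mu,\nu$ integers and $j,j'\in\{0,1,2\}$. Its coordinate sum is divisible by 3, so $j=j'$. On such points define

$$\phi=(\mu-\nu)^2-\rho^2=\tfrac{19}{18}\mu^2+19\nu^2-\tfrac1{18}(\mu+18\nu)^2-\rho^2,$$

where $\rho\in[-9,9]$ is congruent to $\mu+18\nu$, and hence to $\mu-\nu$, modulo 19. The first expression shows that $\phi\ge0$, with equality exactly when $|\mu-\nu|\le9$. The second shows that $\phi y=\phi x=0$. Thus every $q\in\operatorname{supp}y$ has $|\mu-\nu|\le9$.

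The line through $q$ in direction $(1,-1)$ meets $\pi(W)$. By (4.2), $\mu=\mu(\alpha)$ and $\nu=\nu(F)$ for some $\alpha\in F$. The line through $q$ in direction $(1,0)$ also meets $\pi(W)$, so $j$ is the residue of a label in the support of $Q_F$. Hence $q\in\pi(W)$.

*Case $r\ge3$.* The table has $r$ axes, which we pair with the coordinate directions. Let $\Gamma$ be the set of points of $Z^r$ with coordinate sum 0 or 1.

There is a self-avoiding path $\gamma(0),\gamma(1),\dots$ in $\Gamma$ with unit coordinate steps, at least $T$ vertices, and coordinates $O(n)$. To obtain it, let the first $r-1$ coordinates follow a Hamiltonian path of the grid $\{1,\dots,n\}^{r-1}$. Take each increasing step from a point of sum 0 and each decreasing step from a point of sum 1, first changing the last coordinate by one if necessary.

Put $L=2s+1$, and give a symbol $\iota$ of time $t$ the *block number* $\beta(\iota)=\lfloor t/L\rfloor\le T-1$. Each block contains at most $5L$ symbols on each axis; number them within the block. Let $K=5^{r+1}L$. Encode the pair

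$$\big(\gamma(\beta(\iota))\bmod5,\ \text{number of }\iota\text{ within its block}\big)$$

as an integer $\chi(\iota)\in[0,K)$. For a symbol $\iota$ on axis $i$ set

$$\pi_i(\iota)=K\gamma_i(\beta(\iota))+\chi(\iota),$$

and let $\pi(\xi)=(\pi_1(\xi_1),\dots,\pi_r(\xi_r))$.

The *cell* of $q\in Z^r$ is $(\lfloor q_i/K\rfloor)_{i=1}^r$. Distances between cells are measured in the $\infty$-norm. The symbols of a point $\xi\in W$ belong to one block or to two consecutive blocks, and consecutive path vertices differ in only one coordinate. So the cell of $\pi(\xi)$ is the path vertex of one of these blocks. In particular it belongs to $\Gamma$ and is within distance 1 of every $\gamma(\beta(\xi_i))$.

Suppose that $\xi,\xi'\in W$ and that the cells of $\pi(\xi),\pi(\xi')$ are within distance 2. Then

$$\pi_i(\xi_i)=\pi_i(\xi'_i)\ \Longrightarrow\ \xi_i=\xi'_i. \tag{4.3}$$

Indeed, the path vertices of the two symbols are within distance 4 and congruent modulo 5, so they coincide. The symbols therefore have the same block and the same number within it.

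Two points on a coordinate line whose cells belong to $\Gamma$ have cells within distance 1. Thus (4.3) proves injectivity and (a).

For (b), let $\sigma(q)=\sum_i\lfloor q_i/K\rfloor$ and $\phi=\sigma(\sigma-1)\ge0$. Each term in the expansion of $\phi$ involves at most two coordinates, and so is constant in some coordinate direction. Hence $\phi y=\phi x=0$, and every $q\in\operatorname{supp}y$ has its cell in $\Gamma$.

For each $i$, the line through $q$ in direction $i$ contains a point $\pi(\xi^i)$ with $\xi^i\in W$. The cells of these points are within distance 2 of one another. By (4.3), the symbol $\xi^i_j$ is the same for all $i\ne j$; call it $\xi_j$. Then $\xi=(\xi_1,\dots,\xi_r)$ differs from $\xi^i$ only on axis $i$. Lemma 3.1(b) gives $\xi\in W$, and $q=\pi(\xi)$. □

Transport $f$ to $Z^r$ by $\pi$, keeping its name. By Lemmas 3.1(a) and 4.1, $f$ is a ghost for the basic directions, and

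$$y-x\ \text{ is a multiple of }f\ \text{ for all }x,y\text{ as in Lemma 4.1(b)}. \tag{4.4}$$

Further directions are handled by subtracting a translate, as in the classical construction of ghosts [11]. The next lemma shows that this preserves rigidity.

**4.2 Lemma** Let $S$ be rigid for a set $D_0$ of at least three pairwise nonparallel directions, and let $S$ lie in the ball of radius $R$ about the origin. Let $a\in Z^r$ be nonzero and parallel to no member of $D_0$. There is a constant $C_0$, depending only on $D_0$ and $a$, such that $S\cup(S+\lambda a)$ is rigid for $D_0$ for all integers $\lambda>C_0R$.

**Proof** All lines in this proof have directions in $D_0$. Two nonparallel lines that meet a ball of radius $R$ can intersect only within distance $C_1R$ of its center, for a constant $C_1\ge1$. Choose $C_0$ so that $\lambda a$ is farther than $(C_1+1)R$ from every line through the origin. Then no line meets both copies of $S$.

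Let $x\ge0$ be supported on the two copies, and let $y\ge0$ have the same line sums. Each line through a point $q\in\operatorname{supp}y$ meets one of the copies. There are at least three such lines, so two of them meet the same copy. Thus $q$ is within $C_1R$ of the center of that copy's ball, and no line through $q$ meets the other copy.

This divides $y$ into two nonnegative parts, each having the line sums of the corresponding part of $x$. Rigidity of $S$ gives $y=x$. □

**4.3 Theorem** Let $k\ge3$. There is a constant $c>0$, depending only on $D$, such that for all large $N$ there are a set $S\subset G$ rigid for $D$ and images $g,h$ on $G$ with

$$\operatorname{supp}g\subset S,\quad \|g\|_\infty=1,\quad eg=0,\quad B(g+h)=0,\quad k\|h\|_1\le2^{-cN^{r-1}}. \tag{4.5}$$

**Proof** Start with the basic directions. Choose a point where $f=2^{1-T}$ and a point where $f=-2^{1-T}$. Let $S$ be the rest of $\pi(W)$, let $g$ be the restriction of $f$ to $S$, and put $h=f-g$. Then $\|g\|_\infty=1$, $eg=0$ and $\|h\|_1=2^{2-T}$.

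If $x\ge0$ is supported on $S$ and $y\ge0$ has the same line sums, then $y-x=\lambda f$ by (4.4). Nonnegativity of $y$ at the two omitted points forces $\lambda=0$. So $S$ is rigid.

Next choose an invertible integer matrix $M$ that carries the basic directions to the directions of a subset $D_0\subset D$. For $r\ge3$, take independent members of $D$ as its columns. For $r=2$, three members of $D$ have nonzero integer multiples satisfying $a_3=a_1-a_2$; take $M=[a_1\ a_2]$.

Transport $S,g,h$ by $M$. If lines in the directions of the first two columns of $M$ both meet $MZ^r$, then any point of intersection lies in $MZ^r$. A competing nonnegative image is therefore supported on $MZ^r$, and the transported set is rigid for $D_0$.

For each $a\in D\setminus D_0$ in turn, replace $S$ by $S\cup(S+\lambda a)$, replace $g$ by $g-g(\cdot-\lambda a)$, and do the same for $h$. Choose $\lambda=O(n)$ large enough for Lemma 4.2 to apply and for the two copies of $S\cup\operatorname{supp}h$ to be disjoint. The image $g+h$ becomes a ghost in direction $a$ and remains one in the earlier directions. The norm $\|h\|_1$ doubles, and the other properties of $g$ persist. The set $S$ stays rigid for $D_0$, hence also for $D$.

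At the end all supports lie in a cube of side $O(n)$, and $\|h\|_1\le2^{k+2-T}$. Take $n$ to be a sufficiently small constant multiple of $N$, rounded down, and translate into $G$. Since $T=n^{r-1}$, (4.5) follows. □

**4.4 Remark** For $r\ge3$, (4.4) also bears on contingency tables. The only nonnegative integer tables with the axis line sums of $2^{T-1}f_+$ are this table and $2^{T-1}f_-$. Every Markov basis for $N\times\dots\times N$ tables with fixed line sums must contain their difference, up to sign, and so has an entry of size $2^{\Omega(N^{r-1})}$. The order of the exponent is best possible, since a Markov basis exists with degrees at most a polynomial in $N$ times $\Delta$ [16, Chapter 4]. This quantifies, for cubical tables, the unboundedness proved in [5].

## 5. Lower bounds for normal solutions

Throughout this section $k\ge3$, and $S,g,h,c$ are as in Theorem 4.3. Put $\delta=2^{-cN^{r-1}}$ and take $N$ large enough that $16m\delta\le1$. By (4.5),

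$$\|Bg\|_1=\|Bh\|_1\le\delta,\qquad \tau:=\|g_+\|_1=\|g_-\|_1\ge1 .$$

**5.1 Theorem**

(a) There are nonnegative images $x,x'$ on $G$ with disjoint supports and $\|x\|_1=\|x'\|_1=1$. Each is the only nonnegative image with its line sums, and $\|Bx-Bx'\|_1\le\delta$.

(b) Any map from data to images that returns a solution of (1.1) whenever one exists has Lipschitz constant at least $2/\delta$ in the 1-norms, even on consistent data.

(c) For any map $\Phi$ from data to images, there are $x''\in\{x,x'\}$ and data $d$ with $\|d-Bx''\|_1\le\delta$ and $\|\Phi(d)-x''\|_1\ge1$.

**Proof** Take $x=g_+/\tau$ and $x'=g_-/\tau$. Rigidity of $S$ gives (a), and $\|x-x'\|_1=2$ gives (b). For (c) take $d=Bx$ and use the triangle inequality. □

Theorems 2.1 and 5.1 establish claim (i). By part (c), at noise level $\delta$ no method, including Tikhonov regularization [17], has a smaller worst-case error on uniquely determined images of unit mass than the method that always returns zero. Conversely, by Theorem 2.1(a), the normal solution recovers every uniquely determined image accurately once the noise is well below $1/(mk^{m/2})$.

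The instability of this example comes from the constraint $x\ge0$. Since $Bx-Bx'=-Bh/\tau$, the two least 2-norm solutions without that constraint differ by at most $\|h\|_2\le\delta$.

We turn to the algorithm. With $A=\binom{B}{-B}$ and $b=\binom{d}{-d}$, Algorithm 3.1 of [14] applies projected SOR with factor $\omega\in(0,2)$ to

$$\psi(u,v,w)=\tfrac12\|A^Tu-v\|_2^2+\tfrac12\|u+w-e\|_2^2+\varepsilon bu,\qquad u,v,w\ge0.$$

A sweep visits the components of $u$, then $v$, then $w$. It replaces each component $z_j$ by $(z_j-\omega\nabla_j\psi/H_j)_+$, where $H_j\ge1$ is the corresponding diagonal entry of the Hessian. The image after $i$ sweeps is $x^i=(v^i-A^Tu^i)/\varepsilon$. We start from $(u,v,w)=(0,0,e)$, which corresponds to the zero image and zero slacks.

**5.2 Theorem** There is a 0–1 image $\hat x$ on $G$, the only solution of (1.1) for $d=B\hat x$, such that:

(a) $x_\varepsilon(d)=\hat x$ for $0<\varepsilon\le1/(2mk^{1+m/2})$, whereas $\|x_\varepsilon(d)-\hat x\|_\infty>1/4$ for $\varepsilon>4\delta$.

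(b) For every $\varepsilon>0$ and $\omega\in(0,2)$, the number of sweeps $i$ with $1\le i\le(2-\omega)/\delta$ and $\|x^i-\hat x\|_\infty\le1/4$ is at most

$$\frac{2m(1-\omega)^2}{\omega(2-\omega)}.$$

In particular there are no such sweeps when $\omega=1$.

**Proof** Let $\hat x$ be the indicator of $\{p\mid g_p>0\}\subset S$. It is the unique solution by rigidity. Rigidity also makes the columns of $B$ indexed by $S$ independent, because the positive and negative parts of a null vector have equal line sums. Hence $\|\hat x\|_1=\|\hat x\|_2^2\le m$. For any real image $x$,

$$\|x-\hat x\|_\infty\le\tfrac14\ \Longrightarrow\ gx\ge\tfrac34\tau-\tfrac14\tau\ge\tfrac12. \tag{5.1}$$

(a) The first claim follows from Theorem 2.1, since $\|d\|_1\le km$.

Now let $x=x_\varepsilon(d)$ be within $1/4$ of $\hat x$. Then $-g$ is a feasible direction at $x$. Comparing the values of (2.1) at $x$ and $\hat x$ gives $\|Bx-d\|_2\le\sqrt m$. The directional derivative of (2.1) along $-g$ is nonnegative, so by (5.1)

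$$0\le\delta-\varepsilon gx+\varepsilon\sqrt m\,\delta\le\delta-\varepsilon/4 .$$

Thus $\varepsilon\le4\delta$.

(b) Since $bu=\hat xA^Tu\ge\hat x(A^Tu-v)$, we have $\psi\ge-\varepsilon^2\|\hat x\|_2^2/2\ge-\varepsilon^2m/2$ on the orthant. Initially $\psi=0$. A projected step that changes one component by $\theta$ lowers $\psi$ by at least $(1/\omega-1/2)\theta^2$. Therefore

$$\sum_{i\ge1}\left(\|u^i-u^{i-1}\|_2^2+\|v^i-v^{i-1}\|_2^2\right)\le\frac{\varepsilon^2m\omega}{2-\omega}. \tag{5.2}$$

For $i\le(2-\omega)/\delta$, the Cauchy–Schwarz inequality gives $\|u^i\|_2\le\varepsilon\sqrt{m\omega/\delta}$. Since $\|Ag\|_2\le\sqrt2\,\delta$, it follows that

$$|u^iAg|\le\varepsilon\sqrt{2m\omega\delta}<\varepsilon/2 .$$

Suppose also that $\|x^i-\hat x\|_\infty\le1/4$. By (5.1), $gv^i=\varepsilon gx^i+u^iAg>0$. Hence some pixel $p$ has $g_p>0$ and $v^i_p>0$, and at this pixel $x^i_p\ge3/4$.

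The update of $v_p$ in sweep $i$ was not clipped, so $v^i_p-v^{i-1}_p=\omega((A^Tu^i)_p-v^{i-1}_p)$. Equivalently,

$$(1-\omega)(v^i_p-v^{i-1}_p)=-\omega\varepsilon x^i_p .$$

This is impossible for $\omega=1$. For $\omega\ne1$, the sweep contributes at least $\frac9{16}\varepsilon^2\omega^2/(1-\omega)^2$ to the left side of (5.2). The stated count follows. □
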